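\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{charter}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tree}{\mathcal{P}}
\newcommand{\vip}{v^{\mathrm{IP}}}
\newcommand{\vtra}{v^{\mathrm{LP}}_{\mathrm{tra}}}
\newcommand{\vmat}{v^{\mathrm{LP}}_{\mathrm{mat}}}
\newcommand{\Btra}{B_{\mathrm{tra}}}
\newcommand{\Bmat}{B_{\mathrm{mat}}}
\newcommand{\rgap}{\mathrm{rgap}}

\title{The Strength of the Matching Formulation\\ on Random Round Robin Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

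\begin{document}
\maketitle

\begin{abstract}
The matching formulation for scheduling a single round robin tournament has a
stronger linear relaxation than the traditional formulation. We analyze what
this strength is worth on the random $0/1$-cost instances on which the two have
been tested. The number $n$ of teams tends to infinity, while the average number
of zero-cost rounds per match tends to a constant $d$. For $0<d<e/2$, the
traditional formulation has an additive integrality gap $\Omega(n)$ and needs
$2^{\Omega(n)}$ branch-and-bound nodes to prove optimality. For the matching
formulation, both quantities are bounded in probability. For $6.9\le d\le 7.2$,
the gap has order $n^2$, the matching formulation closes a vanishing fraction of
it, and branch-and-price needs $2^{\Omega(n^2)}$ nodes. These statements hold
with high probability. The lower bounds apply to every rule for branching on
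match-round pairs, without additional cutting planes. For every fixed $d>0$, the
two relaxation values differ by $o(n^2)$.
\end{abstract}

\section{Introduction}

Integer programming is a standard tool for scheduling round robin tournaments,
see the survey by Rasmussen and Trick~\cite{RT}. The traditional formulation,
studied by Trick~\cite{Trick} and by Briskorn and Drexl~\cite{BD}, has a variable
for each match and round. Van Doornmalen, Hojny, Lambers, and
Spieksma~\cite{DHLS} introduced the \emph{matching formulation}, which has a
variable for each perfect matching and round. They proved that its relaxation is
stronger and can still be solved in polynomial time. They then asked whether it
also leads to optimal schedules faster.

The problem is NP-hard~\cite{BDS}, so this is mainly a question about typical
instances. In the test set of~\cite{DHLS}, a random fraction $\rho$ of the
match-round pairs has cost~$1$ and the others have cost~$0$. The outcome is
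mixed. For $(n,\rho)=(12,0.9)$, the matching formulation closes on average $57\%$
of the integrality gap. For $(n,\rho)=(24,0.7)$, it does not improve the bound at
all, and no instance was solved to optimality. The authors suggest better
branching rules as one way forward.

In this paper, we prove that both kinds of behavior occur in an extreme form as
$n\to\infty$. The relevant parameter is $d=\lim(1-\rho)(n-1)$, the average number
of rounds in which a match has cost zero. With high probability, the following
holds.
\begin{itemize}
\item If $0<d<e/2$, the matching formulation closes a $1-o(1)$ fraction of the
gap. It proves optimality with a number of nodes that is bounded in probability,
whereas the traditional formulation needs $2^{\Omega(n)}$ nodes.
\item If $6.9\le d\le7.2$, the matching formulation closes an $o(1)$ fraction of
the gap. The optimum exceeds its relaxation value by more than $6\%$, and
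branch-and-price needs $2^{\Omega(n^2)}$ nodes.
\end{itemize}
The lower bounds hold for every rule that branches by forbidding or enforcing
match-round pairs, even if an optimal schedule is known in advance. They do not
cover additional cutting planes. For comparison, dynamic programming over sets of
matches solves every instance in time $2^{O(n^2)}$. The endpoints $6.9$ and $7.2$
come from explicit estimates, and we do not claim that they are thresholds.

To the best of our knowledge, these are the first average-case results on the
integrality gaps and search trees of the two formulations. Leahu and
Gomes~\cite{LG} observed experimentally that the quality of linear relaxations
for Latin square problems undergoes a phase transition. Jain and Pham~\cite{JP}
showed that a schedule of cost zero exists once each match has $C\log n$ random
zero-cost rounds. For other problems, Dey et al.~\cite{DDM} proved polynomial
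bounds on branch-and-bound trees for random binary programs with a fixed number
of constraints. Frieze and Pegden~\cite{FP} derived lower bounds on such trees
for the random Euclidean traveling salesman problem from an integrality gap.

Our proofs build on several known ideas. For small $d$ we use the leaf removal of
Karp and Sipser~\cite{KS}, which Lucibello and Ricci-Tersenghi~\cite{LR} extended
to unstructured random set packing. They determine the leading order of the
optimum. Here the two formulations agree to leading order, so we need the optimum
up to a bounded error. For larger $d$ we use Aldous's construction of matchings
on an infinite tree~\cite{Aldous}. Martin et al.~\cite{MMR} carried his recursion
over to multi-index matchings, and argued by the cavity method that it does not
give the integer optimum. We use a recursion of this kind to construct
\emph{fractional} solutions that beat every schedule. Finally, we complete partial
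schedules by a theorem of Keevash~\cite{K2,K3}.

Section~\ref{sec:def} defines the formulations, the random instances, and our
measure of tree size. Section~\ref{sec:tools} collects probabilistic tools. We
treat $d<e/2$ in Section~\ref{sec:easy}. In Section~\ref{sec:mat}, we bound the
relaxation of the matching formulation for arbitrary $d$, and in
Section~\ref{sec:hard} we treat $6.9\le d\le7.2$. Open problems are listed in
Section~\ref{sec:concl}.

\section{Problem definition and formulations}\label{sec:def}

Let $n$ be even, let $T$ be a set of $n$ teams, let $R$ be a set of $n-1$ rounds,
and put $N=\binom n2$. We refer to teams and rounds as \emph{points}. A
\emph{fixture} is a set $\{i,j,r\}$ of two teams and a round. A \emph{line} is
either a match $\{i,j\}$ or a team-round pair $\{i,r\}$. There are $3N$ lines.
Each fixture contains three lines, and there are $n-1$ fixtures \emph{on} each
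line, that is, containing it. If $t$ is a fixture on $v$, we write $v',v''$ for
the other two lines of $t$.

A \emph{packing} is a set of fixtures no two of which share a line. A
\emph{schedule} is a packing that covers all lines, and thus has $N$ fixtures.

\begin{problem}[SRR]
Given a cost $c_t$ for every fixture $t$, find a schedule of minimum total cost.
\end{problem}

\subsection{The two formulations}

For a vector $x$ indexed by fixtures, let $x(v)=\sum_{t\supset v}x_t$ be the
\emph{load} of line $v$. For a set $Z$ of fixtures, let $x(Z)=\sum_{t\in Z}x_t$,
and let $|x|=\sum_tx_t$. The relaxation of the \emph{traditional formulation} is
\begin{equation}\tag{T}\label{T}
\min\Big\{\sum_tc_tx_t:\ x(v)=1\text{ for every line }v,\ x\ge0\Big\}.
\end{equation}
The relaxation of the \emph{matching formulation} has a variable $y_{M,r}\ge0$ for
each perfect matching $M$ of the teams and each round $r$. It arises
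from~\eqref{T} by substituting $x_{\{i,j,r\}}=\sum_{M\ni\{i,j\}}y_{M,r}$. By
Edmonds' theorem~\cite{Edmonds}, see also~\cite{DHLS}, a solution $x$
of~\eqref{T} has this form if and only if
\begin{equation}\label{odd}
\sum_{i\in O}\sum_{j\in T\setminus O}x_{\{i,j,r\}}\ge1
\qquad\text{for all }r\in R\text{ and all }O\subseteq T\text{ of odd size}.
\end{equation}
We denote the two relaxation values and the optimum by $\vtra\le\vmat\le\vip$.
As in~\cite{DHLS}, the \emph{relative gap closed} is
$\rgap=(\vmat-\vtra)/(\vip-\vtra)$.

\subsection{Random instances}

We use the distribution of~\cite{DHLS}. A uniformly random set of
$\lfloor\rho N(n-1)\rfloor$ fixtures has cost~$1$. The other fixtures have
cost~$0$ and are called \emph{free}. We denote the set of free fixtures by $H$,
and view it as a $3$-uniform hypergraph whose vertices are the lines. Throughout,
$\rho=\rho(n)$ satisfies
\[
(1-\rho)(n-1)\to d\in(0,\infty).
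\]
Hence $|H|=(d+o(1))N$, and each fixture is free with probability $p=(d+o(1))/n$.
We write \emph{whp} for ``with probability tending to $1$''. Logarithms are
natural, constants may depend on $d$, and $n$ is assumed to be large.

A \emph{fractional packing} is a vector $x\ge0$ that is supported on $H$ and has
all loads at most~$1$. Let $\nu$ be the largest size of a packing in $H$, and let
$\nu^*$ be the largest value $|x|$ of a fractional packing. A solution $x$
of~\eqref{T} has cost $N-x(H)$, so
\begin{equation}\label{trivial}
\vip\ge N-\nu\qquad\text{and}\qquad\vtra\ge N-\nu^*.
\end{equation}

\subsection{Branch-and-bound certificates}

The branch-and-price algorithm of~\cite{DHLS} branches by forbidding or enforcing
a fixture. Enforcing a fixture is the same as forbidding all other fixtures of
its match. We therefore identify a \emph{node} with a set $Z$ of forbidden
fixtures. For $f\in\{\mathrm{tra},\mathrm{mat}\}$, let $v_f^{\mathrm{LP}}(Z)$ be
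the relaxation value under the additional constraint $x(Z)=0$. It is $\infty$ if
the relaxation is infeasible.

\begin{definition}
A \emph{certificate} for formulation $f$ is a family of nodes $Z$ with
$v_f^{\mathrm{LP}}(Z)>\vip-1$ such that every schedule is disjoint from at least
one of them. We denote the smallest size of a certificate by $B_f$.
\end{definition}

The leaves of a completed branch-and-bound tree form a certificate, also if
bounds are rounded up before pruning. Thus $B_f$ is a lower bound on the tree
size for every choice of branching fixtures, node order, and primal heuristics.

\section{Local rules and completions}\label{sec:tools}

In this section, we show that a solution built by a local rule leaves an evenly
distributed set of lines uncovered. This will allow us to complete it.

\subsection{Exploring the free fixtures}

The \emph{Poisson tree} $\tree$ starts from a root line. Each line independently
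has a Poisson number of child fixtures with mean $d$, and each of these has two
new child lines. We give the fixtures of $\tree$ and of $H$ independent
\emph{labels} that are uniform on $[0,1]$.

Let $F$ be a set of fixtures known to be free, and let $v_1,\dots,v_j$ be distinct
lines. Let $Q$ initially consist of the points of $F$ and of these lines. We
\emph{explore} $v_1,\dots,v_j$ in turn, each by breadth-first search for $k$
generations of fixtures. At each visited line, we test the fixtures on it whose
status is unknown, one at a time. If a tested fixture is free and its third point
is not in $Q$, then it becomes a child fixture, its other two lines become its
child lines, and its third point joins $Q$. If it is free and its third point is
in $Q$, we have a \emph{collision}. We abort the exploration of $v_i$ at a
collision, or when it has found $K$ free fixtures.

\begin{lemma}\label{lem:explore}
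For all $k$ and $\xi>0$ there are $K$ and $\varepsilon>0$ such that the following
holds if $|F|,j\le\varepsilon n$. Given $F\subseteq H$ and all earlier
explorations, the outcome of each exploration is within total variation distance
$\xi$ of the first $k$ generations of $\tree$, where an abort counts as a separate
outcome. If there is no abort, the tree found contains all free fixtures on its
visited lines, except for fixtures on the root that lie in $F$ or caused an
earlier collision.
\end{lemma}

\begin{proof}
At all times, $O(n^2)$ fixtures have been tested and $O(n)$ are known to be free.
So the next tested fixture is free with conditional probability $(d+o(1))/n$.
Moreover, $|Q|\le(K+5)\varepsilon n$. When a line is visited, the fixtures on it
with third point outside $Q$ are still untested. Hence a collision at this line has
probability $O(K\varepsilon)$, and its number of children is within distance
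$O(K\varepsilon)+o(1)$ of the Poisson law. An exploration visits at most $2K+1$
lines. Choose $K$ such that $k$ generations of $\tree$ contain fewer than $K$
fixtures with probability at least $1-\xi/2$, and then choose $\varepsilon$ small.

For the last statement, note that each child line contains a point that entered
$Q$ when the line was created. So it lies in no free fixture found before its
parent, and it is distinct from all roots and all other child lines.
\end{proof}

The \emph{$k$-neighborhood} of a line consists of the free fixtures that can be
reached from it by a chain of at most $k$ free fixtures, in which consecutive
fixtures share a line. The $k$-neighborhood of a free fixture is the union of
those of its lines. A function on lines or on free fixtures is \emph{local} if,
for some fixed $k$, its value is a fixed measurable function of the isomorphism
type of the rooted, labeled $k$-neighborhood. The \emph{mean} of a local function
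on lines is its expected value at the root of $\tree$.

Let $h\ge10$ be the absolute constant of Theorem~\ref{thm:keevash} below. A
function $b$ from the lines to $[0,1]$ is \emph{$(\beta,\varepsilon)$-typical} if
\[
\Big|\sum_{z\in X\setminus S}\ \prod_{s\in S}b(\{s,z\})-\beta^{|S|}n\Big|
\le\varepsilon n
\]
for both $X\in\{T,R\}$ and all sets $S$ of at most $h$ points, where
$S\subseteq T$ if $X=R$.

\begin{lemma}\label{lem:typical}
Let $b$ be a local function from the lines to $[0,1]$ with mean $\beta$. For every
$\varepsilon'>0$, whp $b$ is $(\beta,\varepsilon')$-typical.
\end{lemma}

\begin{proof}
Fix $S$ and $X$, and apply Lemma~\ref{lem:explore} with $\xi=\varepsilon'/(7h)$ and
$F=\emptyset$. Split $X\setminus S$ into groups of size between
$\varepsilon n/(3h)$ and $\varepsilon n/h$. For one group $G$, explore the lines
$\{s,z\}$, $s\in S$, for each $z\in G$ in turn. Let $Y_z$ be the product of the
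values of $b$ on the trees found for $z$, and let $Y_z=0$ if one of these
explorations is aborted.

Given the past, the mean of $Y_z$ is within $h\xi$ of $\beta^{|S|}$, and the
expected number of aborts for $z$ is at most $h\xi$. Each abort makes $Y_z$ differ
from $\prod_sb(\{s,z\})$ for at most four values of $z$, and there are no other
differences. By Azuma's inequality, the sum over $G$ is within $6h\xi|G|$ of
$\beta^{|S|}|G|$ with probability $1-e^{-\Omega(n)}$. A union bound over $G$, $S$,
and $X$ concludes the proof.
\end{proof}

\subsection{Completing a packing}

\begin{theorem}[Keevash]\label{thm:keevash}
There is an absolute constant $h$ with the following property. For every
$\beta_0>0$ there is $\varepsilon_0>0$ such that, for large even $n$, a packing
extends to a schedule whenever the indicator function of its uncovered lines is
$(\beta,\varepsilon_0)$-typical for some $\beta\in[\beta_0,1]$.
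\end{theorem}

This is the special case of \cite[Theorem~3.2]{K3}, itself a case of
\cite[Theorem~7.8]{K2}, in which the graph of uncovered lines on $T\cup R$ is
decomposed into triangles with two points in $T$ and one in $R$. There are three
divisibility conditions. Each team must have equally many neighbors in $T$ and in
$R$, each round must have even degree, and there must be twice as many edges
between $T$ and $R$ as inside $T$. They hold for the graph of all lines, and
removing the lines of a fixture preserves them.

\section{Comparing the formulations for $d<e/2$}\label{sec:easy}

Throughout this section, $0<d<e/2$. We reduce $H$ to a core and show that almost
all of the core consists of cycles, on which the matching formulation is exact.
We proceed in three lemmata and collect the consequences in
Theorem~\ref{thm:easy}.

\subsection{Leaf removal}

We delete fixtures from $H$ in \emph{sweeps}. A line is \emph{shared} if at least
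two remaining fixtures are on it. A remaining fixture is \emph{removable} if it has
at most one shared line. Its \emph{base} is that line, or any one of its lines if
none is shared. A sweep chooses, on each base, the removable fixture with the
smallest label, and then deletes all fixtures on all bases. In other words, it
deletes the removable fixtures and all fixtures that share a line with one of them.

Let $H_k$ be the set that remains after $k$ sweeps, and let $M_k$ be the set of
fixtures chosen in these sweeps. Their final values are the \emph{core} $C$ and
the set $M_\infty$. Every fixture of $C$ shares at least two of its lines with
other fixtures of $C$.

A chosen fixture only meets remaining fixtures on its base. Therefore, the union
of $M_\infty$ with any packing in $C$ is a packing. Each deleted fixture is on the
base of a chosen one. Hence, for every fractional packing $x$,
\begin{equation}\label{leaf}
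x(H\setminus C)\le|M_\infty|.
\end{equation}
In particular, $M_\infty$ together with a maximum packing in $C$ has size $\nu$.

\begin{lemma}\label{lem:survive}
\emph{(a)} The probability that a fixture on the root of $\tree$ survives $k$
sweeps tends to $0$ as $k\to\infty$.

\emph{(b)} There are $a\in(0,1)$ with $2da^2<1$ and $\varepsilon>0$ such that
$\Prob(F\subseteq C)\le p^{|F|}a^L$ for every set $F$ of at most $\varepsilon n$
fixtures that together have $L$ lines.
\end{lemma}

\begin{proof}
We define two properties of lines in a rooted tree. No line is
\emph{$0$-closed}. A line is \emph{$k$-open} if each of its child fixtures has a
$k$-closed child line. It is \emph{$(k+1)$-closed} if it has a child fixture,
called a \emph{witness}, with two $k$-open child lines. Being $k$-closed depends
on $2k$ generations.

No line is both $j$-open and $k$-closed. Otherwise, a child line of its witness
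would be $(k-1)$-open and $j$-closed, which is impossible by induction on $j+k$.

We claim that if $v$ is $k$-closed with witness $t$, then $t$ is deleted within $k$
sweeps, and no fixture on $v$ remains once $t$ has been deleted. We use induction
on $k$. After $k-1$ sweeps, the child fixtures of both child lines of $t$ are gone.
So $t$ is removable if it is still present, which gives the first part.

Now consider the sweep that deletes $t$. If some fixture on $v$ is removable in
this sweep, all fixtures on $v$ are deleted. Otherwise, a child line of $t$ has a
removable child fixture $t'$. This fixture has a $(k-1)$-closed child line. Since
$t'$ is present, the witness of that line is present by induction. Then $t'$ has
two shared lines, a contradiction. This proves the claim. Note that the argument
allows arbitrary additional fixtures on $v$.

Let $a_k$ be the probability that the root of $\tree$ is not $k$-closed, and put
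$\varphi(a)=e^{-da^2}$. The root is $k$-open with probability $\varphi(a_k)$, and
$a_{k+1}=\varphi(\varphi(a_k))$. The substitution $y=2da^2$ turns $\varphi$ into
$\psi(y)=2de^{-y}$, and
\[
0\le(\psi\circ\psi)'(y)=2d\,\psi(y)e^{-\psi(y)}\le2d/e<1.
\]
So $a_k$ converges to the fixed point $a_*\in(0,1)$ of $\varphi$. The number
$y=2da_*^2$ satisfies $ye^y=2d<e$, and thus $2da_*^2<1$.

A fixture on the root that survives $k+1$ sweeps has no $k$-closed child line, and
its child lines are not both $k$-open. The expected number of such fixtures is at
most $d(a_k^2-\varphi(a_k)^2)$, which tends to $0$. This proves~(a).

For~(b), choose $a\in(a_*,1)$ with $2da^2<1$, and choose $k$ and $\xi>0$ with
$a_k+\xi\le a$. We have $\Prob(F\subseteq H)\le p^{|F|}$. Given this event, explore
the $L$ lines of $F$ for $2k$ generations. By the claim, $F\subseteq C$ implies that
no exploration returns a tree with a $k$-closed root. By Lemma~\ref{lem:explore},
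this has probability at most $a^L$ if $\varepsilon$ is small.
\end{proof}

A \emph{wheel} is a set of $\ell\ge3$ fixtures $\{z,z_{i-1},z_i\}$,
$i\in\mathbb Z/\ell$, where the points $z,z_0,\dots,z_{\ell-1}$ are distinct. Its
largest packing has size $\lfloor\ell/2\rfloor$. If $z$ is a team, the $z_i$
alternate between teams and rounds, so $\ell$ is even. If $z$ is a round, the wheel
is a cycle of matches in this round. In both cases, the relaxation of the matching
formulation gives the wheel a weight of at most $\lfloor\ell/2\rfloor$.

We split $C$ into components, where two fixtures are adjacent if they share a
line. Let $J$ be the number of fixtures in components that are not wheels.

\begin{lemma}\label{lem:J}
We have $\E J=O(1)$.
\end{lemma}

\begin{proof}
Let $t_1$ be a fixture counted by $J$. We list distinct fixtures $t_1,t_2,\dots$ of
its component. Call $t_i$ a \emph{repeat} if all its points occur in earlier
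fixtures of the list. If $t_i$ is not a repeat, then it has at least two lines that
lie in no earlier fixture. One of them lies in another fixture of $C$, which we
take as $t_{i+1}$.

Let $t_j$ be the first repeat, so $j\ge3$. We show that $t_1,\dots,t_j$ is not the
whole component. Among $t_1,\dots,t_{j-1}$, only consecutive fixtures share a line.
If the list were the whole component, a second shared line of $t_1$ would thus lie
in $t_j$. This line and the line $t_{j-1}\cap t_j$ are distinct lines of $t_j$, so
they have a common point $z$. A point that has left the list cannot return before
the first repeat. Since $z\in t_1\cap t_{j-1}$, it follows that $z$ lies in all of
$t_1,\dots,t_j$. The component would then be a wheel.

We can therefore choose an unlisted $t_{j+1}\in C$ that shares a line with a listed
fixture. We continue as before, and stop at the second repeat. At any stage, we
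also stop if the list reaches length $\lfloor\varepsilon n\rfloor$, with
$\varepsilon$ from Lemma~\ref{lem:survive}.

We count the possible lists of length $\ell$ that end with a second repeat. There
are at most $n^3$ choices for $t_1$ and $\ell$ choices for $j$. Each later fixture is
given by a line and a third point. There are at most two choices for the line,
except for $t_2$ and $t_{j+1}$, where there are at most $3$ and $3\ell$. There are at
most $n$ choices for the point, and at most $\ell+2$ at each of the two repeats.
This gives $O(\ell^4(2n)^\ell)$ lists, each with at least $2\ell-3$ lines. By
Lemma~\ref{lem:survive}, the expected number of such lists in $C$ is
\[
O\Big(\sum_\ell\ell^4(2npa^2)^\ell\Big)=O(1),
\]
since $2npa^2\to2da^2<1$. In the same way, the expected number of lists of length
$\ell=\lfloor\varepsilon n\rfloor$ in $C$ is $O(n^4(2npa^2)^\ell)=o(1)$.
\end{proof}

\subsection{Optimal schedules}

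A \emph{triangle} is a wheel of three free fixtures. It consists of the matches
among three teams in one round. A \emph{block} consists of six teams and five
rounds, with the $45$ lines and $75$ fixtures that they span. It is a copy of the
tournament for $n=6$, which has $720$ schedules.

\begin{lemma}\label{lem:blocks}
There is $\gamma>0$ such that whp $\vip=N-\nu$ and the following holds. There are
$q=\lfloor\gamma n\rfloor$ blocks without common lines, each containing a triangle.
Moreover, some packing with at least $\nu-q$ free fixtures covers exactly the lines
outside these blocks.
\end{lemma}

\begin{proof}
There are $(n-1)\binom n3$ possible triangles. Each has six lines, and is a
component of $H$ with probability $(1+o(1))p^3e^{-6d}$. Two possible triangles
without a common line are both components with probability
$(1+o(1))p^6e^{-12d}$. Two with a common line cannot both be components. By
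Chebyshev's inequality, whp $(1+o(1))d^3e^{-6d}n/6$ components of $H$ are triangles.

For small $\gamma$, we can thus select $q$ such triangles. They are components of
$C$. Take the union of $M_\infty$ and a maximum packing in $C$, and remove its
fixture from each selected triangle. The resulting packing $M$ has $\nu-q$ fixtures
and leaves the lines of the selected triangles uncovered.

Let $\varepsilon>0$ be small. By Lemmata~\ref{lem:survive}(a)
and~\ref{lem:typical}, there is $k$ such that whp every point lies in at most
$2\varepsilon n$ lines of $H_k$. The indicator of the lines left uncovered by $M_k$
is local and has mean $\beta\ge e^{-d}$. So it is $(\beta,\varepsilon)$-typical
whp. As $M_k\subseteq M\subseteq M_k\cup H_k$, the corresponding indicator for $M$
is $(\beta,(2h+1)\varepsilon)$-typical.

We extend the selected triangles to blocks, one point at a time. Each new point
must form only uncovered lines with the at most ten earlier points of its block.
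It must also avoid all selected triangles and all points added so far. There are at
least $(e^{-10d}-(2h+1)\varepsilon-11\gamma)n>0$ such points. The resulting blocks
have no common lines, and $M$ covers none of their lines.

In each block, choose a schedule that uses a fixture of its triangle. Adding these
to $M$ gives a packing with at least $\nu$ free fixtures. The indicator of its
uncovered lines is $(\beta,(2h+1)\varepsilon+10h\gamma)$-typical. If $\varepsilon$
and $\gamma$ are small in terms of $d$, Theorem~\ref{thm:keevash} with
$\beta_0=e^{-d}$ extends it to a schedule. Together with~\eqref{trivial}, this
proves all assertions.
\end{proof}

\begin{theorem}\label{thm:easy}
Let $0<d<e/2$. There are a constant $c>0$ and a random variable $J\ge0$ with
$\E J=O(1)$ such that whp
\[
\vip-\vmat\le J,\qquad \vip-\vtra\ge cn,\qquad
\Bmat\le2^J,\qquad \Btra\ge2^{cn}.
\]
In particular, $\rgap\to1$ in probability. The bound on $\Bmat$ is achieved by a
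tree that branches on $J$ fixtures, which can be found in polynomial time.
\end{theorem}

\begin{proof}
We take $J$ as in Lemma~\ref{lem:J} and assume the conclusion of
Lemma~\ref{lem:blocks}. Let $\nu_0$ be $|M_\infty|$ plus the sum of the maximum
packing sizes of the wheel components of $C$. Then $\nu_0\le\nu$.

Let $x$ satisfy~\eqref{T} and~\eqref{odd}. By~\eqref{leaf} and the bound for wheels,
$x$ has weight at most $\nu_0$ on the free fixtures not counted by $J$. Hence
$\vmat\ge N-\nu-J=\vip-J$. Now branch on the $J$ remaining free fixtures. At a
feasible leaf, those that are enforced form a packing, so there are at most
$\nu-\nu_0$ of them. Thus every leaf has value at least $N-\nu=\vip$.

For the traditional formulation, we use the odd cycles behind the example with six
teams in~\cite{DHLS}. Consider a block whose triangle lies in round $r$. Split its
teams into the three teams of the triangle and the other three. Give each match
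within a triple the weight $\frac12$ in round $r$ and $\frac18$ in the other four
rounds. Give each match between the triples the weight $0$ in round $r$ and
$\frac14$ in the other rounds. Every line of the block then has load $1$, and the
triangle has weight $\frac32$. Doing this in all blocks gives $\vtra\le\vip-q/2$.

Call a schedule of a block \emph{good} if it uses a fixture of the triangle. Every
fixture of the block occurs in a good schedule. Indeed, each match belongs to some,
but not to all, of the perfect matchings of $K_6$ that contain a match of the
triangle. Each perfect matching of $K_6$ extends to a schedule, and the four rounds
other than $r$ can be permuted freely.

Fix the packing outside the blocks, and choose a good schedule in each block
independently and uniformly. Let $Z$ be a node of a certificate for the traditional
formulation, and suppose that one of the resulting schedules is disjoint from $Z$.
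If two blocks contained no fixture of $Z$, we could use the fractional solution in
these two blocks and obtain $\vtra(Z)\le\vip-1$. So $Z$ meets at least $q-1$ blocks.
The random schedule is therefore disjoint from $Z$ with probability at most
$(719/720)^{q-1}$, and $\Btra\ge(720/719)^{q-1}$.
\end{proof}

The last step adapts the familiar fact that disjoint triangles are hard for
variable branching, see Basu et al.~\cite{BCDJ}.

\section{Bounding the relaxation of the matching formulation}\label{sec:mat}

In this section, $d>0$ is arbitrary. We turn a local fractional packing into a
solution of the matching formulation's relaxation with almost the same free weight.
For the application to branch-and-price, this must also work at nodes where entire
rounds, or all matches of some teams, have been fixed.

We start with a tool for correcting small errors. A function $f$ on the lines is
\emph{balanced} if $\sum_{j\ne i}f(\{i,j\})=\sum_rf(\{i,r\})$ for every team $i$. The
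loads of any vector are balanced, and so is the constant function~$1$.

\begin{lemma}\label{lem:correct}
Suppose that some lines are called dead and some fixtures are called usable. Assume
that no fixture on a dead line is usable, and that at most $n/20$ fixtures on any
other line are unusable. Let $f$ be balanced and zero on dead lines. Then there is a
real vector $w$, supported on usable fixtures, with loads $f$ and
$\|w\|_\infty\le14\|f\|_\infty/n$.
\end{lemma}

\begin{proof}
Put $g_{ir}=f(\{i,r\})-\frac1{n-1}\sum_{r'}f(\{i,r'\})$ and
\[
w_{\{i,j,r\}}=\frac{f(\{i,j\})}{n-1}+\frac{g_{ir}+g_{jr}}{n-2}
-\frac{\sum_{i'\in T}g_{i'r}}{(n-1)(n-2)}.
\]
Summing over $r$ gives $f(\{i,j\})$. As $f$ is balanced, summing over $j\ne i$ gives
$f(\{i,r\})$. Moreover, $\|w\|_\infty\le8\|f\|_\infty/n$. Now set the unusable
entries of $w$ to zero. The resulting error in the loads is balanced, vanishes on
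dead lines, and has norm at most $\frac25\|f\|_\infty$. We repeat the construction
with the error and sum the geometric series.
\end{proof}

\begin{proposition}\label{prop:node}
Let $x$ be a local fractional packing and put $\omega_t=x_t+\frac1{n-1}$ for every
fixture $t$. For every $\varepsilon\in(0,1)$ there is $\eta>0$ such that the
following holds whp. Every node $Z$ that is disjoint from some schedule and has
$\omega(Z)\le\eta n^2$ satisfies
\[
\vmat(Z)\le N-|x|+\varepsilon N.
\]
\end{proposition}

\begin{proof}
Put $\theta=\varepsilon/2$, $\bar x=(1-\theta)x$, and
$b(v)=1-\bar x(v)\in[\theta,1]$. Let $\beta\ge\theta$ be the mean of $b$. By
Lemma~\ref{lem:typical}, whp every line $v$ satisfies
\begin{equation}\label{btyp}
\sum_{t\supset v}b(v')b(v'')=(\beta^2+o(1))n.
\end{equation}
Put $g=\lceil64/\theta^3\rceil$, and call a cycle of free matches within one round
\emph{short} if its length is less than $g$. The expected number of fixtures on
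short cycles is $O(n)$, so whp there are $o(n^2)$ of them.

The rest of the proof is deterministic. Let $\eta=\lambda^{12}$, where $\lambda>0$
is small in terms of $\theta$. Implicit constants may depend on $\theta$, but not on
$\lambda$. Let $S$ be a schedule that is disjoint from $Z$.

\emph{Step 1: keeping a part of $S$.} We have $|Z|\le\lambda^{12}n^3$. So at most
$3\lambda^6n^2$ lines lie in more than $\lambda^6n$ fixtures of $Z$. Let $S_0$ consist
of the fixtures of $S$ on these lines. Call a point \emph{bad} if it lies in more
than $\lambda^3n$ fixtures of $S_0$. There are at most $9\lambda^3n$ bad points. Let
$S_1$ consist of $S_0$ and all fixtures of $S$ that contain a bad point.

The lines of $S_1$ are \emph{dead} and the others are \emph{live}. A fixture is
\emph{usable} if it is not in $Z$ and its three lines are live. There are
$O(\lambda^3n^2)$ dead lines, and they include all lines through bad points. Two
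points lie in at most one common fixture of $S$. Hence a point that is not bad lies
in at most $10\lambda^3n$ fixtures of $S_1$, and in at most $20\lambda^3n$ dead lines.
It follows that at most $41\lambda^3n$ fixtures on a live line are unusable.

Write $\bar x=x'+x''$, where $x'$ is the restriction of $\bar x$ to the usable
fixtures that are not on short cycles. Since loads are at most $1$ and
$x(Z)\le\eta n^2$, we have $|x''|=O(\lambda^3n^2)$.

\emph{Step 2: points at which $x''$ is concentrated.} For a point $z$, put
$E_z=\sum_{i\in T\setminus\{z\}}x''(\{z,i\})$. If $z$ is a team, then also
$E_z=\sum_rx''(\{z,r\})$. Call $z$ \emph{heavy} if $E_z>\lambda n$. As
$\sum_zE_z=4|x''|$, there are $O(\lambda^2n)$ heavy points.

If a usable fixture $t$ has exactly one heavy point $z$, let $v_1,v_2$ be its lines
through $z$, and put
\[
w^1_t=x''(v_1)\,x''(v_2)/E_z\le1/(\lambda n).
\]
Put $w^1_t=0$ otherwise. Let $v$ be a live line. If $v$ has no heavy point, then
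$w^1(v)=O(\lambda)$. If it has two, then $w^1(v)=0$. Suppose that it has exactly one
heavy point $z$. Over all fixtures on $v$, the $x''$-loads of the second line through
$z$ add up to a number in $[E_z-1,E_z]$. Only $O(\lambda^2n)$ of these fixtures are
unusable or have another heavy point. Therefore,
$0\le x''(v)-w^1(v)=O(\lambda)$.

Let $b'$ be $1$ minus the load of $\mathbf 1_{S_1}+x'+w^1$. It vanishes on dead
lines. On live lines, $b'(v)=b(v)+x''(v)-w^1(v)\in[\theta/2,1]$. For every point $z$
that is not bad,
\begin{equation}\label{close}
\sum_{v\ni z}|b'(v)-b(v)|=O(\lambda n).
\end{equation}
Indeed, only $O(\lambda^2n)$ lines through $z$ are dead or have a heavy second point.
If $z$ is heavy, each other line contributes $O(\lambda)$. If $z$ is not heavy, the
other lines contribute at most $2E_z+O(\lambda n)$ in total.

\emph{Step 3: filling the remaining capacity.} For each usable fixture $t$, put
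$w^2_t=\prod_{v\subset t}b'(v)/(\beta^2n)$, and put $w^2_t=0$ otherwise.
By~\eqref{btyp} and~\eqref{close}, every live line has
$w^2(v)=(1+O(\lambda))b'(v)$. The function $b'(v)-w^2(v)$ is balanced and vanishes on
dead lines. By Lemma~\ref{lem:correct}, it is the load function of a vector $w^3$ on
the usable fixtures with $\|w^3\|_\infty=O(\lambda/n)$. For small $\lambda$, we get
$w^2_t+w^3_t\ge\theta^3/(16n)$ for every usable $t$. Hence
\[
x^\star=\mathbf 1_{S_1}+x'+w^1+w^2+w^3
\]
is feasible for~\eqref{T} and vanishes on $Z$. Its cost is at most
$N-|x'|\le N-|x|+\varepsilon N$.

\emph{Step 4: the odd cuts.} Fix a round $r$ and an odd set $O$. Let $T_r$ be the set
of teams $i$ for which $\{i,r\}$ is live. The other teams are paired by $S_1$ in round
$r$, so $|T_r|$ is even. If $O$ separates such a pair, then~\eqref{odd} holds.
Otherwise, $O\cap T_r$ and $T_r\setminus O$ are odd sets with the same cut value as
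$O$. We may thus assume that $O\subseteq T_r$ and $|O|\le n/2$.

Each team of $O$ has at least $n/4$ usable fixtures in round $r$ against teams
outside $O$. The cut value is therefore at least $|O|\theta^3/64$, which settles the
case $|O|\ge g$. The case $|O|=1$ is an equation of~\eqref{T}.

If $3\le|O|<g$, the support of $x'$ inside $O$ in round $r$ is a forest. Since the
fractional matching polytope of a forest is integral, $x'$ has weight at most
$(1-\theta)(|O|-1)/2$ there. The vectors $w^1,w^2,w^3$ add $o(1)$. So the weight of
$x^\star$ inside $O$ is at most $(|O|-1)/2$, which is equivalent to~\eqref{odd}.
\end{proof}

Packing programs of bounded degree can be solved approximately by local rules, see
Kuhn et al.~\cite{KMW}. We include a short argument in the next proof. For a vector
$x\ge0$ on $H$, we use the fractional packing $\hat x$ given by
\[
\hat x_t=x_t\big/\max\big\{1,\ \max_{v\subset t}x(v)\big\}.
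\]
It is local if $x$ is local, and $|\hat x|\ge|x|-\sum_v(x(v)-1)^+$.

\begin{theorem}\label{thm:all}
For all $d>0$ and $\varepsilon>0$, whp
$N-\nu^*\le\vtra\le\vmat\le N-\nu^*+\varepsilon N$.
\end{theorem}

\begin{proof}
Obtain $H'$ by deleting the fixtures on all lines that lie in more than $\Delta$ free
fixtures. This lowers $\nu^*$ by at most $3|H|/\Delta$. On $[0,1]^{H'}$, consider the
concave function
\[
f(x)=|x|-\frac\Delta2\sum_v\big((x(v)-1)^+\big)^2.
\]
Its gradient is $3\Delta^2$-Lipschitz, and $|\hat x|\ge f(x)-3N/(2\Delta)$. Starting
from $0$, perform $k$ steps of projected gradient ascent with step size
$1/(3\Delta^2)$. The resulting vector $x$ is local, and
$f(x)\ge\max f-3\Delta^2|H|/(2k)$ by \cite[Theorem~3.1]{BT}. Choosing first $\Delta$
and then $k$ large gives $|\hat x|\ge\nu^*-\varepsilon N/2$. The assertion follows
from~\eqref{trivial} and Proposition~\ref{prop:node} with $Z=\emptyset$.
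\end{proof}

\section{A hard range for branch-and-price}\label{sec:hard}

We now show that $\nu^*-\nu$ has order $n^2$ for $6.9\le d\le7.2$, and derive the
lower bound on the tree size.

\subsection{Large fractional packings}

Our construction starts from a random variable $I$ with values in
$\{0,1,\dots,12,\infty\}$, whose law is given in Table~\ref{tab}. For independent
copies $I',I''$ of $I$, put
\[
m_i=\Prob(i+I'+I''\le15),\qquad u_i=6.89\,m_i,\qquad W=u_I.
\]
Then $u_0>u_1>\dots>u_{12}>u_\infty=0$, and the table shows that
\begin{equation}\label{cert}
\E\min\{W,u_i\}\le1-e^{-u_i}\quad\text{for all }i,
\qquad \E W=6.89\cdot0.144285329>0.99412.
\end{equation}

\begin{table}[ht]
\caption{The law of $I$ and the verification of~\eqref{cert}. The second and third
columns are exact. The fourth is rounded up and the fifth is rounded down.}
\label{tab}
\centering\footnotesize
\begin{tabular}{@{}rrrcc@{}}
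\toprule
$i$&$10^3\,\Prob(I=i)$&$10^6\,m_i$&$\E\min\{W,u_i\}$&$1-e^{-u_i}$\\
\midrule
0&8&750659&0.99413&0.99432\\
1&10&649545&0.98856&0.98861\\
2&22&534487&0.97429&0.97484\\
3&48&415069&0.94138&0.94272\\
4&90&302321&0.87302&0.87544\\
5&139&205869&0.75472&0.75790\\
6&170&130980&0.59116&0.59442\\
7&168&77988&0.41335&0.41569\\
8&137&43512&0.25776&0.25903\\
9&95&22668&0.14401&0.14459\\
10&57&10904&0.07212&0.07237\\
11&30&4768&0.03221&0.03231\\
12&16&1884&0.01286&0.01289\\
$\infty$&10&0&0&0\\
\bottomrule
\end{tabular}
\end{table}

Define $\Lambda$ by $1-e^{-\Lambda}=\E W$. The case $i=0$ of~\eqref{cert} gives
$\Lambda\le u_0$. Let $U$ be the minimum of $\Lambda$ and an exponential variable with
mean~$1$. Then $\E U=\E W$, and~\eqref{cert} implies
$\E\min\{W,u_i\}\le\E\min\{U,u_i\}$ for all $i$.

\begin{lemma}\label{lem:sigma}
For $d\ge6.89$, there is a continuous symmetric function
$\sigma\colon[0,\Lambda]^3\to[0,1]$, nondecreasing in each argument, such that
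$\E\,\sigma(u,U',U'')=u/d$ for all $u\in[0,\Lambda]$. Here $U',U''$ are independent
copies of $U$.
\end{lemma}

\begin{proof}
We first construct a monotone martingale coupling of $U$ and $W$. Its existence is a
special case of a result of Kellerer~\cite{Kellerer}, and we give a direct argument.

A \emph{kernel} assigns to each $u_i$ a distribution $\pi(u_i)$ on
$\{u_0,\dots,u_{12},u_\infty\}$ with mean $u_i$, in such a way that $\pi(u_i)$ is
stochastically nondecreasing in $u_i$. We extend $\pi$ to $[0,u_0]$ by linear
interpolation. Draw $V$ from $\pi(U)$ and put
\[
G(u)=\E\min\{V,u\}-\E\min\{W,u\}.
\]
This function is linear between consecutive $u_i$ and vanishes at $0$ and $u_0$. The
identity kernel has $\E\min\{V,u_i\}=\E\min\{U,u_i\}$, and hence $G\ge0$. Among the
kernels with $G\ge0$, which form a compact set, choose one that minimizes
$\sum_iG(u_i)$.

Suppose that $G\not\equiv0$, and let $u_i$ be its smallest maximizer. The slope of $G$
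drops strictly at $u_i$, which means that $\Prob(V=u_i)>\Prob(W=u_i)$. Modify the
kernel by moving a small fixed fraction of the mass at $u_i$ to the two neighboring
values, preserving the mean. The result is again a kernel. The modification lowers
$G(u_i)$ and leaves all other $G(u_j)$ unchanged, a contradiction. So $V$ has the law
of $W$.

Given $y_1,y_2,y_3\in[0,\Lambda]$, draw $u_{I_j}$ from $\pi(y_j)$ independently, and put
\[
\sigma(y_1,y_2,y_3)=\frac{6.89}{d}\,\Prob(I_1+I_2+I_3\le15).
\]
This function is continuous and symmetric. It is nondecreasing because larger values
$u_i$ have smaller indices. Finally, $\E\,\sigma(u,U',U'')$ is $1/d$ times the mean of
$\pi(u)$, which is $u$.
\end{proof}

\begin{proposition}\label{prop:frac}
For $d\ge6.89$, there is a local fractional packing $x$ with $|x|\ge0.99411\,N$ whp.
\end{proposition}

\begin{proof}
Let $\xi_t$ denote the label of a fixture $t$ of $\tree$. For each line $v$ of $t$, we
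seek messages that satisfy
\begin{align*}
Y_{t\to v}&=\min\big\{u\in[0,\Lambda]:\ \sigma(u,U_{v'\to t},U_{v''\to t})\ge\xi_t\big\},\\
U_{v\to t}&=\min\big(\{\Lambda\}\cup\{Y_{t'\to v}:\ t'\supset v,\ t'\ne t\}\big),
\end{align*}
where $\min\emptyset=\infty$. If the two messages entering the first equation are
independent copies of $U$, then $\Prob(Y_{t\to v}\le u)=u/d$ for $u\le\Lambda$. The
minimum of $\Lambda$ and a Poisson number, with mean $d$, of independent variables of
this kind again has the law of $U$.

By Kolmogorov's extension theorem, we can therefore define all messages directed
towards the root such that every such $U_{v\to t}$ has the law of $U$. Moreover,
disjoint subtrees with their messages are independent and identically distributed.
The two equations then determine the messages directed away from the root.

\emph{Select} $t$ if $\sigma(U_{v\to t},U_{v'\to t},U_{v''\to t})\ge\xi_t$. For each
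line $v$ of $t$, this is equivalent to $Y_{t\to v}\le U_{v\to t}$. In other words, $t$
is selected if and only if $Y_{t\to v}$ is finite and is smallest among the messages
entering $v$. These messages are independent, and those from child fixtures have no
atoms in $[0,\Lambda]$. Hence the selected fixtures almost surely form a packing. It
covers the root with probability $1-e^{-\Lambda}=\E W$. Let $x^\infty_t$ be the
conditional probability that $t$ is selected, given the unlabeled tree. Then
$x^\infty$ has loads at most $1$, and its expected load at the root is $\E W$.

We approximate $x^\infty$ by a local vector $x^k$. If the $k$-neighborhood of $t$ is a
tree, let its boundary lines send independent copies of $U$ inwards, and draw new
labels. Let $x^k_t$ be the probability that $t$ is then selected. Otherwise, put
$x^k_t=0$. On $\tree$, and for $k$ larger than the generation of $t$, this is the
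conditional probability that $t$ is selected given its unlabeled $k$-neighborhood.

By martingale convergence, almost surely $x^k_t\to x^\infty_t$ for every $t$, and hence
also $\hat x^k_t\to x^\infty_t$. By bounded convergence, the load function of
$\hat x^k$ has mean greater than $0.99412$ for some $k$. Since $|\hat x^k|$ is the sum
of the loads of the $N$ matches, the assertion follows from Lemma~\ref{lem:typical}
with $|S|=1$.
\end{proof}

\subsection{No large packings}

The expected number of large packings is too big to give the bound that we need, so
we condition on the degrees of $H$. We use the entropy bound of Luria~\cite{Luria} in
a version for average degrees, which has the same proof.

\begin{lemma}\label{lem:entropy}
Consider a $3$-uniform hypergraph with $3k$ vertices and at most $kD$ edges, in which
any two vertices lie in at most $\Delta$ edges. It has at most
$((1+o(1))D/e^2)^k$ perfect matchings, as $\Delta/D\to0$.
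\end{lemma}

\begin{proof}
Choose a perfect matching uniformly at random. Give the vertices independent uniform
times in $[0,1]$, and reveal their matching edges in order of decreasing time. A
vertex with time $\tau$ is the first one of its matching edge with probability
$\tau^2$. Only then does it contribute to the entropy, and it contributes at most the
logarithm of the number of its edges that avoid all matching edges revealed before.

Given this event, an edge at the vertex that meets three different matching edges is
counted with probability $\tau^6$. At most $3k\Delta$ edges of the hypergraph meet
fewer than three matching edges. By Jensen's inequality, the entropy is at most
\[
3k\int_0^1\tau^2\log(3\Delta+D\tau^6)\,d\tau=k(\log D-2+o(1)).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:int}
For $d\le7.2$, whp $\nu<0.9937\,N$.
\end{proposition}

\begin{proof}
Adding free fixtures does not decrease $\nu$, so we may assume $d=7.2$. Put
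\[
\delta=0.0063,\quad k=\lceil(1-\delta)N\rceil,\quad \delta'=\delta-e^{-d},\quad
\alpha=d-1+e^{-d},\quad\kappa=\tfrac1{30}.
\]
Let $D_v$ be the number of free fixtures on line $v$. Let $D$ be a Poisson variable
with mean $d$, so that $\E(D-1)^+=\alpha$. A union bound gives $\max_vD_v\le\log n$
whp. Two lines lie in at most one common fixture. Hence the degrees of any six
distinct lines converge, uniformly and with all moments, to independent copies of
$D$. By the second moment method, whp
\begin{align*}
|\{v:D_v=0\}|&=(e^{-d}+o(1))\,3N,&
\sum_v\log(\kappa+D_v)&=(\E\log(\kappa+D)+o(1))\,3N,\\
\sum_t\prod_{v\subset t}(D_v-1)^+&=(\alpha^3+o(1))\,nN,&
\sum_v\Big|\sum_{t\supset v}D_{v'}D_{v''}-d^2n\Big|&=o(nN),
\end{align*}
where $t$ ranges over all fixtures, free or not. Call a degree sequence with these five
properties \emph{regular}. We count the sets $H$ that have a regular degree sequence
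and contain a packing $M$ of size $k$.

Fix the degree sequence and the set $X$ of lines that $M$ leaves uncovered. Then
$|X|=3\delta N+O(1)$. As $X$ contains all lines of degree zero, it contains
$(3\delta'+o(1))N$ lines of positive degree. By Lemma~\ref{lem:entropy}, there are at
most $(n/e^2)^ke^{o(N)}$ choices for $M$.

The set $H\setminus M$ has degree $k_v=D_v$ at $v\in X$ and $k_v=D_v-1$ at $v\notin X$.
Replace each line $v$ by $k_v$ copies, and each fixture by all triples consisting of a
copy of each of its lines. Every choice of $H\setminus M$ gives $\prod_vk_v!$ perfect
matchings of this hypergraph, and different choices give different perfect matchings.
The hypergraph has $3(|H|-k)=3(\alpha+\delta'+o(1))N$ vertices, and any two of them lie
in at most $\log n$ edges. Its number of edges is
\[
\sum_t\prod_{v\subset t}k_v
\le\sum_t\prod_{v\subset t}(D_v-1)^+
+\sum_{v\in X,\,D_v\ge1}\ \sum_{t\supset v}D_{v'}D_{v''}
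=(\alpha^3+3\delta'd^2+o(1))\,nN.
\]
Put $\zeta=(\alpha^3+3\delta'd^2)/(\alpha+\delta')$. By Lemma~\ref{lem:entropy}, the
number of choices for $H\setminus M$ is at most
\[
e^{o(N)}\,(n\zeta/e^2)^{|H|-k}\ \frac{\prod_{v\notin X}D_v}{\prod_vD_v!}.
\]

We sum over $X$ and over the regular degree sequences, using
\[
\sum_X\prod_{v\notin X}D_v\le\kappa^{-3(N-k)}\prod_v(\kappa+D_v),\qquad
\sum_{(D_v)}\frac1{\prod_vD_v!}\le\frac{(3N)^{3|H|}}{(3|H|)!}=(e/d)^{3|H|}e^{o(N)}.
\]
The total number of instances is $\binom{N(n-1)}{|H|}=(en/d)^{|H|}e^{o(N)}$. After
dividing by it, the powers of $n$ cancel. The probability that $H$ has a regular degree
sequence and $\nu\ge k$ is thus at most $e^{(\Phi+o(1))N}$, where
\[
\Phi=(\alpha+\delta')\log\zeta-2d\log d
+3\big(\E[\log(\kappa+D);\,D\ge1]-\delta'\log\kappa\big).
\]
Here $\alpha+\delta'=6.2063$ and $\zeta<38.555$, so the first term is less than
$22.6660$. Further, $2d\log d>28.4267$ and $-\delta'\log\kappa<0.0189$. Summing the
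Poisson series gives $\E[\log D;\,D\ge1]<1.8945$ and $\E[1/D;\,D\ge1]<0.167$. Since
$\log(\kappa+D)\le\log D+\kappa/D$, we obtain
\[
\Phi<22.6660-28.4267+3\,(1.8945+0.0056+0.0189)=-0.0037.\qedhere
\]
\end{proof}

\subsection{The size of branch-and-price trees}

\begin{theorem}\label{thm:hard}
Let $6.9\le d\le7.2$. There is a constant $c>0$ such that whp
\[
\vmat\le0.0059\,N,\qquad\vip\ge0.0063\,N,\qquad\Btra\ge\Bmat\ge2^{cn^2}.
\]
Moreover, $\rgap\to0$ in probability.
\end{theorem}

\begin{proof}
The bound on $\vip$ follows from Proposition~\ref{prop:int} and~\eqref{trivial}. Take
$x$ from Proposition~\ref{prop:frac}, and let $\omega$ and $\eta$ be given by
Proposition~\ref{prop:node} for $\varepsilon=10^{-5}$. Whp, every node $Z$ that is
disjoint from some schedule satisfies
\begin{equation}\label{light}
\omega(Z)\le\eta n^2\quad\Longrightarrow\quad\vmat(Z)\le0.0059\,N\le\vip-1.
\end{equation}
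The case $Z=\emptyset$ bounds $\vmat$. Theorem~\ref{thm:all} then gives $\rgap\to0$.
A certificate for the traditional formulation is also one for the matching
formulation, so it remains to bound $\Bmat$.

Fix an instance that satisfies~\eqref{light}. We construct a random schedule that is
very unlikely to avoid any given node of large weight. All loads of $\omega$ are at
most $2$. Let $\mu>0$ be a small absolute constant. Each match independently proposes
at most one of its fixtures, namely $t$ with probability $\mu\omega_t$. Let $P$ be the
packing of those proposed fixtures that share no line with another proposed fixture.

By Chernoff's bound, with probability at least $\frac12$ every point lies in at most
$3\mu n$ proposed fixtures. In this case, the indicator of the lines left uncovered by
$P$ is $(1,7h\mu)$-typical. So $P$ extends to a schedule by Theorem~\ref{thm:keevash}.

Let $Z$ be a node with $\omega(Z)>\eta n^2$. We have
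$\Prob(t\in P)\ge\mu\omega_t(1-4\mu)\ge\mu\omega_t/2$, and hence
$\E|P\cap Z|\ge\mu\eta n^2/2$. Adding or withdrawing one proposal changes $P$ in at most
three fixtures. So the decision of one match changes $|P\cap Z|$ by at most $6$. The
bounded differences inequality gives
\[
\Prob(P\cap Z=\emptyset)\le\exp\Big(-\frac{2(\mu\eta n^2/2)^2}{36N}\Big)
\le e^{-\mu^2\eta^2n^2/36}.
\]

Now consider a certificate for the matching formulation. Whenever $P$ extends to a
schedule, this schedule is disjoint from a node $Z$ of the certificate.
By~\eqref{light}, this node has $\omega(Z)>\eta n^2$. Therefore
$\frac12\le\Bmat\,e^{-\mu^2\eta^2n^2/36}$, which concludes the proof.
\end{proof}

\section{Conclusion}\label{sec:concl}

On large random instances, the value of the matching formulation depends on the
density of the free fixtures. For $d<e/2$, odd cycles within single rounds account for
almost the entire integrality gap, and removing them shortens the proof of optimality
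exponentially. For $6.9\le d\le7.2$, they account for almost none of the gap, and no
rule for branching on fixtures avoids a tree of size $2^{\Omega(n^2)}$.

The two parameter choices from~\cite{DHLS} mentioned in the introduction have
$(1-\rho)(n-1)=1.1$ and $6.9$, so they agree with this picture. Our results are
asymptotic, however, and do not predict the outcome for small $n$. For example, no gap
was observed in~\cite{DHLS} for $(n,\rho)=(18,0.6)$, which corresponds to $6.8$.

Several questions remain open. The first is to determine all $d$ for which the gap has
order $n^2$, and in particular whether this range begins at $e/2$. The second is
whether Theorem~\ref{thm:hard} remains true when the Chv\'atal--Gomory cuts
of~\cite{DHLS} are added. Finally, Theorem~\ref{thm:easy} concerns the proof of
optimality, while the optimal schedule comes from an existence theorem. A practical
method for completing the packing found by leaf removal would be a natural primal
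heuristic for branch-and-price.

\end{document}
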